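# On the Price of a Shared Forecast in Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor learned over several distributions is often used by decision-makers whose costs were unknown at training time. Verma, Fischer and Nalisnick showed that acting on the minimax predictor is worst-case optimal when the cost and the training loss share a maximum-entropy distribution. We determine how far this guarantee can be extended to other costs. For $k$ distributions, the best factor within which one forecast attains the minimax risk of every nonnegative cost is exactly $(k+1)/2$. The Bayes predictor of a mixture with independent uniform weights achieves it. In contrast, the factor of the minimax predictor is unbounded, and calibration to a fixed mixture forces the factor $k$. With $N$ forecasts, the best factor is $1+\Theta\big(1/((2N)^{1/(k-1)}-1)\big)$, uniformly in $k$ and $N$. Any constant factor therefore takes exponentially many forecasts. Both main lower bounds hold for binary labels and for set-valued forecasts. Up to constants, they also survive monotone recalibration tuned to the cost.

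## 1 Introduction

Under a single distribution, one predictor serves everybody: the best response to the Bayes predictor is optimal for every cost function. Multi-distribution learning (MDL) instead asks for low risk on the worst of $k$ distributions (Haghtalab et al., 2022). Its optimal predictor is the Bayes predictor of the mixture with maximum generalized entropy (Grünwald & Dawid, 2004), and this mixture depends on the loss.

Verma et al. (2024) study what this means for downstream decisions. Their Proposition 4.4 gives worst-case optimality for costs that are *consistent* with the training loss, in the sense that the same distribution maximizes both entropies. Fröhlich & Williamson (2024) identify the same dependence on the loss and argue for imprecise forecasts. Neither work determines how much the remaining decision-makers must lose. A better predictor, a few additional predictors, or recalibration might conceivably remove most of the loss.

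We answer this question in terms of the *price* of a forecast. This is the largest ratio, over all costs, between the worst-case risk of acting on the forecast and the minimax risk. The best general bound we know of is the folklore factor $k$, obtained by pooling the distributions.

**Summary of Results.**

1. Proposition 3.1 shows that the minimax predictor has unbounded price, and that the optimal price among predictors calibrated to a mixture is $k$.
2. Theorem 3.2 shows that the optimal price among all predictors is exactly $(k+1)/2$.
3. Theorem 4.1 determines the optimal excess price of $N$ predictors up to universal constants. Price $1+\varepsilon$ takes $(1+\Theta(1/\varepsilon))^{k-1}$ predictors.
4. Section 6 draws consequences for robust optimization and fairness.

## 2 Background

**Notation.** Let $Q_1,\dots,Q_k$, with $k\ge2$, be distributions on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. We write $\Delta_k$ for the probability simplex, $\mathbf e_i$ for its vertices, and $|w|$ for the sum of the coordinates of $w\in\mathbb R_+^k$.

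A *cost function* is a map $c:\mathcal A\times\mathcal Y\to\mathbb R_+$ with a finite, ordered action set $\mathcal A$. For a possibly randomized rule $f:\mathcal X\to\mathcal A$, the risk vector and the minimax risk are
$$R_c(f)=\big(\mathbb E_{Q_i}[c(f(x),y)]\big)_{i\le k},\qquad V(c)=\inf_f\|R_c(f)\|_\infty .$$
The *best response* $\delta_c(p)$ to a distribution $p$ on $\mathcal Y$ is the first action that minimizes $\mathbb E_{y\sim p}[c(a,y)]$. A *predictor* $h$ maps inputs to distributions on $\mathcal Y$. It may be drawn at random, independently of $(x,y)$, and risks then average over the draw.

### 2.1 The Price of a Portfolio

**Definition 2.1** *(Price).* The price of a portfolio of predictors $h_1,\dots,h_N$ is the least $\alpha\in[1,\infty]$ with the following property. For every cost $c$, some $\pi\in\Delta_N$ satisfies
$$\Big\|\sum_n\pi_nR_c(\delta_c\circ h_n)\Big\|_\infty\le\alpha V(c).$$
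We write $\alpha(k,N)$ for the supremum, over families of $k$ distributions, of the infimum of the price over portfolios of size $N$.

The designer thus knows the distributions but not the cost. The decision-maker knows both, and may randomize among the predictors.

**Stronger Interfaces.** Our lower bounds hold in two more permissive models. Both restrict to $\mathcal Y=\{0,1\}$, and we identify a forecast with the probability of label 1.

- For $\alpha_{\rm set}(k,N)$, a predictor may output a nonempty closed set of probabilities. The decision-maker takes the first action that minimizes the largest expected cost over the set. This is the MinMax rule of Fröhlich & Williamson (2024).
- For $\alpha_{\rm rec}(k,N)$, the decision-maker may also first apply a nondecreasing map $[0,1]\to[0,1]$ to the reported probabilities. The map may depend on the cost, the distributions and the realized predictor. This covers temperature scaling, isotonic regression and threshold tuning.

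By definition, $\alpha_{\rm rec}\le\alpha_{\rm set}\le\alpha$.

### 2.2 Weighted Bayes Predictors

For $w\in(0,\infty)^k$, let $h_w(x)$ be the conditional law of $y$ given $x$ under $\sum_iw_iQ_i/|w|$. Given a cost $c$, put
$$v(w)=R_c(\delta_c\circ h_w),\qquad H(w)=\inf_f\langle w,R_c(f)\rangle .$$
The function $H$ is defined on all of $\mathbb R_+^k$, where it is nonnegative, concave and Lipschitz. On $\Delta_k$ it is the generalized entropy of the mixture. Since $\delta_c\circ h_w$ minimizes the conditional expected cost at each input,
$$\langle w,v(w)\rangle=H(w)\le|w|\,V(c).\tag{1}$$
In particular, the pooled predictor $h_{(1,\dots,1)}$ has price at most $k$.

## 3 One Forecast

We begin with the predictors to which Proposition 4.4 of Verma et al. applies.

**Proposition 3.1** *(Minimax and calibrated predictors).*

(a) Let $\ell$ be a nonnegative, strictly proper binary loss whose entropy satisfies $H_\ell(p)\to0$ as $p\to0$. The price of the $\ell$-minimax predictor is unbounded over families of two distributions.

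(b) For some family of $k$ distributions, every predictor that is canonically calibrated to a mixture of them has price at least $k$.

*Proof.* (a) Fix $K>1$ and a small $p>0$. Let $Q_1$ be uniform on two inputs $x_1,x_2$, with label probabilities $1/2$ and $p$. Let $Q_2$ be supported on $x_2$, with label probability $Kp$.

The Bayes predictor of $Q_1$ has $\ell$-risk at least $H_\ell(1/2)/2>0$ on $Q_1$, and at most $KH_\ell(p)$ on $Q_2$. For small $p$ its larger risk is on $Q_1$, so it is the unique minimax predictor.

Now charge $1$ for a false negative and $2p$ for a false positive. The best response at $x_2$ is "negative", which has risk $Kp$ on $Q_2$. Always answering "positive" has risk at most $2p$. The price is therefore at least $K/2$.

(b) Take a single input and $\mathcal Y=[k]$, and let $Q_i$ always produce label $i$. A predictor is then independent of the label. Calibration to the mixture with weights $\lambda$ forces it to equal $\lambda$ almost surely.

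Choose $i$ with $\lambda_i\le1/k$, and any $K\in(0,k)$. Offer one action of constant cost $1$ and one of cost $K\cdot\mathbf 1[y=i]$. The best response is the second action. Its risk on $Q_i$ is $K$, while $V(c)\le1$. ∎

Randomizing the mixture does better than any predictor calibrated to a fixed mixture can guarantee.

**Theorem 3.2** *(Exact price of one forecast).* Let $U$ be uniform on $(0,1)^k$. For every cost $c$, every rule with risk vector $u$, and every $i$,
$$\mathbb E[v_i(U)]\le u_i+\frac12\sum_{l\ne i}u_l .\tag{2}$$
The resulting price of $h_U$ is optimal:
$$\alpha(k,1)=\alpha_{\rm set}(k,1)=\frac{k+1}2 .$$
Moreover, $\alpha_{\rm rec}(k,1)\ge(k+3)/4$.

*Proof of the upper bound.* We have $H(w')\le\langle w',v(w)\rangle$ for all $w'$, with equality at $w'=w$. Fix the coordinates $w_{-i}$ other than the $i$th. Then $v_i(s,w_{-i})$ is a supergradient of the concave Lipschitz function $s\mapsto H(s,w_{-i})$, so it equals the derivative almost everywhere. Hence
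$$\int_0^1v_i(s,w_{-i})\,ds=H(1,w_{-i})-H(0,w_{-i})\le u_i+\sum_{l\neq i}w_lu_l .$$
Averaging over $w_{-i}$ gives (2), whose right side is at most $\frac{k+1}2\|u\|_\infty$. ∎

The following example shows the obstruction with ordinary classification costs.

**Example 3.3.** Under $Q_i$, let the label be $i$ and the input be the unordered pair $\{i,l\}$, with $l\neq i$ uniform. Decision-maker $i$ must say whether $y=i$ under the 0–1 cost, and says "no" on a tie. Answering "yes" exactly when $i\in x$ has error at most $1/(k-1)$ on every distribution.

At $\{i,l\}$, however, a forecast gives probability above $1/2$ to at most one of the two labels. Summing over pairs shows that, for every predictor, some decision-maker $i$ has error at least $1/2$ on $Q_i$.

To obtain the exact constant with binary labels, and to handle portfolios, we use a general reduction. Consider a finite list of pairs $(a_j,b_j)$ of vectors in $\mathbb R_+^k$. Each pair is a choice between two ways of distributing risk. Put
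$$m_j(w)=\min\{\langle w,a_j\rangle,\langle w,b_j\rangle\}.$$
The reduction forces each predictor to make all these choices in advance. The cost then determines which of them matter.

**Lemma 3.4** *(Reduction).* Suppose that either $\kappa=1$ and $\alpha>\alpha_{\rm set}(k,N)$, or $\kappa=1/2$ and $\alpha>\alpha_{\rm rec}(k,N)$. For every finite list of pairs and every $\eta>0$, there are points $v_j^1,\dots,v_j^N$ on each segment $[a_j,b_j]$ with the following property. For every $\lambda\in\Delta_k$, there are $\pi\in\Delta_N$ and $w\in\mathbb R_+^k$ with $|w|=\alpha$ such that
$$\kappa\sum_n\pi_n\big(\langle\lambda,v_j^n\rangle-m_j(\lambda)\big)\le m_j(w)-m_j(\lambda)+\eta\qquad\text{for all }j.\tag{3}$$

The proof is in Appendix A.

*Proof of the lower bounds in Theorem 3.2.* Apply the lemma to the pairs $(\mathbf e_i,\mathbf e_l)$ with $i\le l$. Write $v^n_{il}=v^n_{li}$ for the resulting points, and define the *load* $L_i^n=\sum_{l=1}^k(v_{il}^n)_i$. Each pair contributes one unit of load in total, so
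$$0\le L_i^n\le k,\qquad\sum_iL_i^n=\frac{k(k+1)}2.\tag{4}$$
For $N=1$, choose $i$ with $L_i^1\ge(k+1)/2$ and take $\lambda=\mathbf e_i$. Then $m_{il}(\lambda)=\mathbf 1[l=i]$ and $m_{il}(w)\le w_l$. Summing (3) over $l$ gives
$$\kappa(L_i^1-1)\le\alpha-1+k\eta.$$
Since $\eta$ is arbitrary, $\alpha\ge1+\kappa(k-1)/2$. The two values of $\kappa$ give the two claims. ∎

> **Takeaway 1:** One forecast can serve every cost within the factor $(k+1)/2$, and no smaller factor is possible in general. Requiring calibration to a fixed mixture doubles the excess over 1.

## 4 Many Forecasts

A designer could publish several predictors, perhaps trained under different losses. The next theorem measures the benefit. Throughout, put
$$d=k-1,\qquad M=(2N)^{1/d}.$$

**Theorem 4.1** *(Price of $N$ forecasts).* There are universal constants $C_1,C_2>0$ such that, for all $k\ge2$ and $N\ge1$,
$$\frac{C_1}{M-1}\ \le\ \alpha_{\rm rec}(k,N)-1\ \le\ \alpha(k,N)-1\ \le\ \frac{C_2}{M-1}.$$
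The upper bound is attained by weighted Bayes predictors whose weights depend only on $k$ and $N$.

Thus the price is $\Theta(k/\log 2N)$ for $N\le2^k$, and $1+\Theta(N^{-1/(k-1)})$ for larger $N$.

*Proof of the upper bound.* Split $[k]$ into $g\le k$ nonempty blocks of size at most $\lceil k/g\rceil$, and fix an integer $q\ge1$. For each $z\in\mathbb Z_+^g$ with $|z|=q$, let $w^z$ give weight $(z_B+1)/q$ to every index in block $B$. This defines a portfolio of $\binom{q+g-1}{g-1}$ predictors $h_{w^z}$.

Given $\lambda\in\Delta_k$, choose $z$ with $z_B\ge\lfloor q\sum_{i\in B}\lambda_i\rfloor$ for every block. Then $\lambda\le w^z$ coordinatewise, so (1) gives
$$\langle\lambda,v(w^z)\rangle\le|w^z|\,V(c)\le\lceil k/g\rceil(1+g/q)\,V(c).$$
By the minimax theorem for the finite matrix $(v_i(w^z))_{i,z}$, the price is at most $\lceil k/g\rceil(1+g/q)$.

If $M\ge20$, take $g=k$ and $q=\lceil dM/20\rceil\le dM/10$. The portfolio has size at most $(e(1+q/d))^d\le(M/2)^d\le N$. Its price is at most $1+k/q\le1+40/M$.

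If $M<20$, take $q=g=\min\{k,1+\lfloor\log_4N\rfloor\}$. The size is at most $4^{g-1}\le N$, and $g\ge d\ln M/3$. The price is at most $4k/g\le24/\ln M\le160/(M-1)$. ∎

The lower bound combines two estimates.

**Proposition 4.2** *(Small portfolios).* $\alpha_{\rm rec}(k,N)\ge k/(80\ln2N)$.

*Proof.* Take $\alpha>\alpha_{\rm rec}(k,N)$ and use the loads in (4). Draw $s=\lceil8\ln2N\rceil$ independent uniform indices from $[k]$, and let $\lambda$ be their empirical distribution. By Hoeffding's inequality, each $n$ satisfies
$$\Pr\big[\langle\lambda,L^n\rangle<k/4\big]\le e^{-s/8}\le\frac1{2N}.$$
Fix a draw for which $\langle\lambda,L^n\rangle\ge k/4$ for all $n$. With $\kappa=1/2$, inequality (3) implies
$$\tfrac12\lambda_i\sum_n\pi_n(v^n_{il})_i\le w_l+\eta .$$
Sum over $l\in[k]$ and over the at most $s$ indices $i$ in the support of $\lambda$. This gives $k/8\le s(\alpha+k\eta)$. Now let $\eta\to0$ and use $s\le10\ln2N$. ∎

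**Proposition 4.3** *(Large portfolios).* $\alpha_{\rm rec}(k,N)-1\ge C_0N^{-1/d}$, where $C_0=10^{-6}$.

The proof is in Appendix B. The difficulty is that an arbitrary predictor need not come from a mixture, and its choices may contradict one another. We show that each predictor nevertheless determines a point in a $d$-dimensional space of weight ratios. If the price is low, small $\ell_{1/2}$-balls around these $N$ points cover a set of large volume.

*Proof of the lower bound in Theorem 4.1.* Write $\alpha=\alpha_{\rm rec}(k,N)$. Proposition 4.3 gives $\alpha-1\ge C_0/M$, which suffices when $M\ge2$. When $M<2$, it gives $\alpha-1\ge C_0/2$, and hence $\alpha-1\ge C_0\alpha/3$. Proposition 4.2 completes the proof, since
$$\alpha\ge\frac1{80\ln M}\ge\frac1{80(M-1)}.\qquad∎$$

**Corollary 4.4** *(Number of forecasts).* Guaranteeing price $1+\varepsilon$ for all families of $k$ distributions requires at least $\frac12(1+C_1/\varepsilon)^{k-1}$ predictors. A portfolio of $\lceil\frac12(1+C_2/\varepsilon)^{k-1}\rceil$ predictors suffices.

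**Guide to Practitioners.** When the downstream cost is known, it should be used in training. When it is unknown, random group weights give the best possible worst-case factor without solving a min-max problem. That guarantee is an average over the draw of the weights, and a single draw can be worse. A decision-maker who receives several draws should act on a randomly chosen one, since (2) does not apply to their averaged probabilities.

> **Takeaway 2:** In the worst case, no portfolio substantially improves on a fixed grid of mixture weights. Polynomially many forecasts reduce the price by only a logarithmic factor.

## 5 Related Work

**MDL and Imprecise Forecasts.** The closest works are Verma et al. (2024) and Fröhlich & Williamson (2024). Both derive the optimal forecast for a fixed loss from maximum entropy, and both warn that it need not transfer to other losses. Our bounds quantify this failure over all predictors, including set-valued ones.

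**Relation to Omniprediction.** Omnipredictors (Gopalan et al., 2022) and panpredictors (Balakrishnan et al., 2025; Noarov & Roth, 2026) serve many losses under one base distribution. Their groups are subsets of the input space, so the Bayes predictor is optimal on all groups at once. In MDL the conditional label distributions can disagree, and our lower bounds persist with unlimited data.

**Scheduling and Scalarization.** The factor $k$ from averaging scenarios is standard in robust optimization (Aissi et al., 2009). Christodoulou et al. (2010) proved that $(k+1)/2$ is the optimal ratio for task-independent fractional scheduling on $k$ unrelated machines. The load count (4) follows the idea of their lower bound. Their algorithm sees each task's costs, which a forecast cannot do, and their lower bound assumes task independence. Lemma 3.4 derives the analogous restriction for arbitrary predictors that know the whole family.

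The integral in the proof of (2) is the envelope identity familiar from mechanism design (Archer & Tardos, 2001). Random loss weights have been used in multi-task learning (Lin et al., 2022). Grids of weights are a standard way to approximate convex Pareto sets (Diakonikolas & Yannakakis, 2008), and Varshney & Varshney (2013) quantize priors for a fixed testing problem. The costs in Appendix A are sums of threshold costs, as in Schervish (1989). Appendix B is close in spirit to one-way communication bounds for comparing two numbers (Miltersen et al., 1998).

## 6 Consequences

**Distributionally Robust Optimization.** Verma et al. (2024, Corollary 6.1) recommend ambiguity sets on which the generalized entropy varies little. This controls calibration error additively, but it does not control the price. The families in Appendix A can put all but an arbitrarily small mass on one common point. Their entropies under any fixed bounded training loss are then arbitrarily close, and our lower bounds are unchanged. The decision-makers who suffer are those whose costs concern rare events.

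**Min-Max Fairness.** Inequality (2) limits what one group pays for sharing a forecast with the others. Its risk exceeds its risk under any competing rule by at most half of the other groups' total risk under that rule. Pooling gives the same statement with coefficient $1$. By Theorem 3.2, no predictor can always guarantee a coefficient below $1/2$.

## 7 Discussion

**Conclusions.** Dropping the consistency assumption from the decision guarantee of Verma et al. costs exactly a factor $(k+1)/2$, even with the best choice of predictor. Recovering the guarantee within $1+\varepsilon$ takes $(1+\Theta(1/\varepsilon))^{k-1}$ predictors.

**Limitations and Future Work.** Our results concern population risks, unrestricted predictors and multiplicative guarantees. The binary constructions use rare events and widely spread costs, although Example 3.3 shows a constant additive gap with $k$ labels and 0–1 costs. We do not allow arbitrary non-monotone post-processing, since a real-valued forecast could then encode the input. The constants in Theorem 4.1 are not optimized. The exact value of $\alpha_{\rm rec}(k,1)$, which lies between $(k+3)/4$ and $(k+1)/2$, remains open.

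## Appendix A: Proof of Lemma 3.4

**The Distributions.** Index the pairs by $j\in[J]$, and take inputs $x_0,x_1,x_1',\dots,x_J,x_J'$. Write $Q(x,y)=(Q_i(x,y))_{i\le k}$. For parameters $\Gamma\ge2$ and $\nu_0,\nu_1>0$, set
$$Q(x_j,0)=\nu_0\Gamma^{-j}a_j,\qquad Q(x_j,1)=\nu_1\Gamma^{j}b_j,$$
$$Q(x_j',0)=\nu_0\Gamma^{-j}b_j,\qquad Q(x_j',1)=\nu_1\Gamma^{j}a_j .$$
Each $Q_i$ puts its remaining mass on $(x_0,0)$, which is possible for small $\nu_0,\nu_1$.

**The Costs.** For $\mu\in\Delta_J$, take the actions $z\in\{0,1\}^J$ in lexicographic order, and let
$$c_\mu(z,0)=\frac1{2\nu_0}\sum_j\mu_j\Gamma^jz_j,\qquad c_\mu(z,1)=\frac{\Gamma^J}{\nu_0}+\frac1{2\nu_1}\sum_j\mu_j\Gamma^{-j}(1-z_j).$$
Every action costs more under label 1 than under label 0. A set-valued forecast therefore has the same effect as its largest element, also after a nondecreasing map. We may thus assume that all forecasts are single probabilities.

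If $\mu_j>0$, the best response to $p$ has $z_j=\mathbf 1[p>p_j]$, where
$$\frac{p_j}{1-p_j}=\frac{\nu_1\Gamma^{2j}}{\nu_0}.$$
These thresholds do not depend on $\mu$.

For any rule $x\mapsto z(x)$, put $D_j=\mathbb E[z_j(x_j)-z_j(x_j')]$. The contribution of coordinate $j$ at the inputs $x_j,x_j'$ to the risk vector is $\mu_ju_j$, where
$$u_j=\frac{1+D_j}2\,a_j+\frac{1-D_j}2\,b_j .\tag{5}$$
All other contributions are nonnegative.

**The Minimax Risk.** A rule can realize any points $u_j\in[a_j,b_j]$ in (5). Choose its remaining coordinates as follows. At $x_l$ and $x_l'$, take $z_j=1$ for $j<l$ and $z_j=0$ for $j>l$. At $x_0$, take $z=0$, which costs nothing.

A coordinate $j\ne l$ then contributes $\mu_j\Gamma^{-|j-l|}(a_l+b_l)/2$ at $x_l,x_l'$. These terms total $O(1/\Gamma)$. The constant in $c_\mu(z,1)$ contributes $O(\nu_1\Gamma^{2J}/\nu_0)$. Both implied constants depend only on the list of pairs. Choose $\Gamma$ large, then any sufficiently small $\nu_0$, and then $\nu_1$ small. We obtain
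$$V(c_\mu)\le\Big\|\sum_j\mu_ju_j\Big\|_\infty+\frac\eta\alpha\qquad\text{for all }\mu\text{ and all }u_j\in[a_j,b_j].\tag{6}$$

**The Choices of a Predictor.** Fix a portfolio of price at most $\alpha$ for this family.

Without recalibration, let $v_j^n$ be the point (5) for $z_j(x)=\mathbf 1[h_n(x)>p_j]$. It does not depend on $\mu$.

With recalibration, put
$$\omega=\Pr[h_n(x_j)>h_n(x_j')],\qquad v_j^n=\omega a_j+(1-\omega)b_j.$$
When $\mu_j>0$, the coordinate $z_j$ is a nondecreasing function of the forecast for each realization of $h_n$. Hence $\omega-1\le D_j\le\omega$. So $\omega'=1+D_j-\omega$ lies in $[0,1]$, and (5) is the midpoint of $v_j^n$ and $\omega'a_j+(1-\omega')b_j$.

Fix $\lambda\in\Delta_k$. In both models, the $\lambda$-weighted risk of acting on $h_n$ under $c_\mu$ is at least $\sum_j\mu_jG_j^n$, where
$$G_j^n=\kappa\langle\lambda,v_j^n\rangle+(1-\kappa)m_j(\lambda).$$
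The bound on the price and (6) now give, for all $\mu$ and all $u_j\in[a_j,b_j]$,
$$\min_n\sum_j\mu_jG_j^n\le\alpha\Big\|\sum_j\mu_ju_j\Big\|_\infty+\eta .\tag{7}$$

**Duality.** Consider a finite zero-sum game. The maximizer chooses an index $j$ and a vector $u\in\{a_j,b_j\}$. The minimizer chooses $(n,i)\in[N]\times[k]$. The payoff is $G_j^n-\alpha\langle\mathbf e_i,u\rangle$.

By (7), the value of the game is at most $\eta$. Let $\pi$ and $w/\alpha$ be the two marginals of an optimal strategy of the minimizer. Then $\sum_n\pi_nG_j^n\le m_j(w)+\eta$ for every $j$, which is (3). ∎

## Appendix B: Proof of Proposition 4.3

Let $\alpha=1+\varepsilon>\alpha_{\rm rec}(k,N)$. Let $\mathcal T$ be a finite $\varepsilon$-net of $I=[1/2,2]$. Apply Lemma 3.4, with $\kappa=1/2$ and $\eta=\varepsilon/(2k)$, to the pairs
$$(\mathbf e_i,\mathbf e_i)\quad(i\le k),\qquad(\tau\mathbf e_i,\mathbf e_{i+1})\quad(i\le d,\ \tau\in\mathcal T).$$
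For a pair of the second kind, let $\sigma_i^n(\tau)\in[0,1]$ be the weight that the $n$th point puts on $\tau\mathbf e_i$. Extend $\sigma_i^n$ to a step function on $I$ by rounding to the nearest point of $\mathcal T$.

**Step 1: Each predictor determines a point.** For $\tau,t\in I$, define
$$E_i^n(\tau,t)=\begin{cases}\sigma_i^n(\tau),&\tau>t,\\1-\sigma_i^n(\tau),&\tau\le t,\end{cases}\qquad\Psi_i^n(t)=\int_I\frac{E_i^n(\tau,t)}{\sqrt{|\tau-t|}}\,d\tau .$$
If group $i+1$ has $t$ times the weight of group $i$, then $E_i^n(\tau,t)$ is the weight placed on the more expensive option.

The function $\Psi_i^n$ is continuous, because it is a sum of convolutions of bounded functions with integrable kernels. Let $\hat t_i^n$ minimize it on $I$.

For $t<\tau<t'$ we have $E_i^n(\tau,t)+E_i^n(\tau,t')=1$. Integrating over $(t,t')$ gives $\Psi_i^n(t)+\Psi_i^n(t')\ge\sqrt{t'-t}$. Therefore
$$\sqrt{|\hat t_i^n-t|}\le2\Psi_i^n(t)\qquad\text{for all }t\in I.\tag{8}$$

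**Step 2: Large mistakes are rare.** Fix $\zeta\in[1,2]^k$ and put $t_i=\zeta_{i+1}/\zeta_i\in I$. Apply (3) with $\lambda=\zeta/|\zeta|$, and multiply by $|\zeta|\le2k$. With $W=|\zeta|w$, we get
$$\frac12\sum_n\pi_n\big(\langle\zeta,v_j^n\rangle-m_j(\zeta)\big)\le m_j(W)-m_j(\zeta)+\varepsilon .\tag{9}$$
The pairs $(\mathbf e_i,\mathbf e_i)$ show that $r_i=W_i-\zeta_i+\varepsilon$ is nonnegative. Also,
$$\sum_ir_i=\varepsilon|\zeta|+k\varepsilon\le6d\varepsilon.$$

Now take the pair $(\tau\mathbf e_i,\mathbf e_{i+1})$. Bounding $m_j(W)$ by the option that is cheaper under $\zeta$ gives $m_j(W)-m_j(\zeta)\le2r_i+r_{i+1}$. The two options differ in $\zeta$-cost by $\zeta_i|\tau-t_i|\ge|\tau-t_i|$. So (9) yields
$$|\tau-t_i|\sum_n\pi_nE_i^n(\tau,t_i)\le2(2r_i+r_{i+1}+\varepsilon)\qquad(\tau\in\mathcal T).$$
Put $\rho_i=4(2r_i+r_{i+1}+\varepsilon)$, so that $\sum_{i\le d}\rho_i\le76d\varepsilon$. For every $\tau\in I\setminus\{t_i\}$,
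$$\sum_n\pi_nE_i^n(\tau,t_i)\le\min\Big\{1,\frac{\rho_i}{|\tau-t_i|}\Big\}.$$
Indeed, the bound is trivial if $|\tau-t_i|\le2\varepsilon$. Otherwise the nearest net point lies on the same side of $t_i$, at least half as far from it. Integration gives
$$\sum_n\pi_n\Psi_i^n(t_i)\le2\int_0^\infty\min\{1,\rho_i/s\}\,s^{-1/2}\,ds=8\sqrt{\rho_i}.\tag{10}$$

**Step 3: Covering.** Put $\rho=2\cdot10^4\,\varepsilon$. By (8), (10) and the Cauchy–Schwarz inequality,
$$\sum_n\pi_n\sum_{i\le d}\sqrt{|\hat t_i^n-t_i|}\le16\sum_{i\le d}\sqrt{\rho_i}\le16d\sqrt{76\varepsilon}\le d\sqrt\rho .$$
Hence, for some $n$, the vector $t=(t_1,\dots,t_d)$ lies in $\hat t^n+S$, where
$$S=\Big\{s\in\mathbb R^d:\sum_i\sqrt{|s_i|}\le d\sqrt\rho\Big\}.$$
The points $\hat t^n$ do not depend on $\zeta$. So $N$ translates of $S$ cover all vectors $t$ arising from $\zeta\in[1,2]^k$.

With $\zeta_1=1$, the map $(\zeta_2,\dots,\zeta_k)\mapsto t$ is injective on $[1,2]^d$. Its Jacobian determinant is $\prod_{i\le d}\zeta_i^{-1}\ge2^{-d}$, so the covered set has volume at least $2^{-d}$. On the other hand,
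$$\operatorname{vol}(S)\le\int_{\mathbb R^d}\exp\Big(d-\sum_i\sqrt{|s_i|/\rho}\Big)\,ds=(4e\rho)^d .$$
Thus $N(4e\rho)^d\ge2^{-d}$, and
$$\varepsilon\ge\frac{N^{-1/d}}{16e\cdot10^4}\ge10^{-6}N^{-1/d}.$$
Letting $1+\varepsilon$ decrease to $\alpha_{\rm rec}(k,N)$ completes the proof. ∎
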